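# Distributed Power Sharing in Lossy Microgrids with Unbalanced and Rectifier Loads Under Inverter Voltage Constraints: Global Convergence in Strong Grids and NP-Hardness in Weak Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact power sharing in island microgrids at the level of the three-phase circuit equations. The RL lines may be meshed and unbalanced, with heterogeneous R/X ratios. The loads are strongly monotone circuits with a terminal capacitor, a class that includes ideal diode rectifiers. The inverters are voltage sources with a common clock, and they communicate once per cycle over a connected graph whose links fail at random. We give a consensus controller that keeps each inverter voltage in a prescribed convex set in every cycle.

Let $\lambda$ be the spectral gap of the line conductances relative to the inverter ratings, $\rho$ the per-unit output resistance, and $\epsilon$ the permitted phasor deviation. Suppose that $1/\lambda+\epsilon/\sqrt{\lambda\rho}<1$ and that the gain is below a bound depending only on these three numbers. Then the microgrid converges exponentially, from every initial state, to exact sharing of active power, reactive power and any chosen finite set of harmonic and unbalanced currents, whenever such sharing is feasible within the limits and ratings at nominal average voltage.

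As $\epsilon\to0$ the condition becomes $\lambda>1$, and this threshold is computationally sharp. For every lower bound on $\lambda$ that is less than one, deciding feasibility is NP-hard, even with balanced impedance loads and arbitrarily tight limits. A variant that shares currents in place of powers needs no condition on $\lambda$.

*Key words:* Microgrid Control, Power Sharing, Nonlinear Loads, Voltage Constraints, Monotone Circuits, Computational Complexity

## 1. Introduction

When a microgrid is islanded, its inverters must form the voltage and divide an unknown load in proportion to their ratings. They must also hold the frequency and respect voltage limits. Low voltage networks make these tasks difficult. Their lines are lossy and have mixed R/X ratios, single-phase customers unbalance them, and many loads are rectifiers. An inverter can therefore be overloaded by harmonic or negative-sequence current as well as by active or reactive power.

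Consensus on measured powers is a standard way to remove the sharing errors of droop control [2, 3, 4]. Chang and Zhang [1] posed the problem for lossy mesh networks with heterogeneous lines. They asked for active and reactive sharing, frequency regulation and voltage constraints together, and they proposed to integrate the differences between the normalized powers of neighbors. Their convergence result concerns a balanced phasor model and an unspecified set of initial states. It is conditional on bilinear matrix inequalities built from the admittance matrix. As open directions they name harmonic, unbalanced and other nonlinear loads, lighter communication, and a cheaper gain design.

Later work addresses parts of this problem. Bregman storage functions give a nonlinear analysis near a synchronous solution when the lines are lossless or homogeneous [5]. Hard voltage limits are enforced in [6], where stability is studied on linearized power flow equations by singular perturbation. Line dynamics and a voltage projection are combined in [7], supported by a steady-state analysis and simulations. Dispatchable virtual oscillator control is almost globally stable with line dynamics [8], given a uniform R/X ratio and set points that solve the power flow equations. For DC networks there are large-signal results on current sharing [9], also with voltage containment [10]. Consensus schemes for harmonic and unbalanced power are developed in [11, 12]. We know of no global convergence proof for exact power sharing that includes the switching dynamics of rectifiers. Nor do we know of a result that locates the network strength at which sharing becomes intractable, although AC feasibility in general is NP-hard [13, 14].

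This paper provides both. Under the condition

$$\frac1\lambda+\frac{\epsilon}{\sqrt{\lambda\rho}}<1, \tag{1}$$

which contains no load data, a consensus controller with a small enough gain reaches exact sharing from every initial state, whenever sharing is feasible within the voltage limits and ratings at nominal average voltage (Theorem 1). The gain comes from one scalar inequality and remains valid when inverters are unplugged. Sharing of currents is possible without (1) (Theorem 2). Constant power loads that update their current once per cycle are covered under a stronger condition (Theorem 3). Finally, for balanced impedance loads and tight limits, deciding feasibility takes polynomial time above $\lambda=1$ and is NP-hard below it (Theorem 4).

The model has the following restrictions. The inverters are ideal voltage sources behind a lossy impedance, and they share a clock. Messages may be lost but are not delayed. Active and reactive power are shared in the same proportions. Limits are enforced at the inverters and not at the unmeasured load buses.

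Several tools are borrowed. The monotone description of diode circuits is classical [15, 16]. Updating a waveform once per period is repetitive control [17]. Pairing an incrementally passive plant with integrators on the links follows [18, 19, 9]. Our treatment of limits is Robinson's normal map [20], whose monotonicity is studied in [21]. Weighting by inverse link probabilities follows [22], and exponential decay is deduced by Datko's argument [23]. These tools suffice for current sharing. Power sharing is not a monotone problem, and the additional step is to control its non-monotone part by the line losses along arbitrary transients. The hardness result shows that the resulting threshold cannot be lowered unless P = NP.

Section 2 formulates the problem. Section 3 develops and analyzes the controller. Section 4 treats plug-and-play operation, weak grids and constant power loads. Section 5 proves that the threshold is sharp, and Section 6 concludes.

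**Notation.** Let $\jmath=\sqrt{-1}$, let $\omega$ be the nominal frequency, and put $T=2\pi/\omega$. Let $\mathcal H=L^2([0,T];\mathbb R^3)$ with $\langle f,g\rangle=\frac1T\int_0^Tf^\top g\,dt$. The $k$th cycle of a signal $f$ is $f^k=f(kT+\cdot)\in\mathcal H$. For $U\in\mathbb C$ define the balanced sinusoid

$$[U](t)=\sqrt{2/3}\;\mathrm{Re}\big(Ue^{\jmath\omega t}\,(1,e^{-2\pi\jmath/3},e^{2\pi\jmath/3})^\top\big).$$

At every instant, $[U]^\top[U']=\mathrm{Re}(\bar UU')$, $\mathbf 1^\top[U]=0$ and $\frac d{dt}[U]=[\jmath\omega U]$. The phasor $Ff\in\mathbb C$ of $f\in\mathcal H$ is defined by $\mathrm{Re}(\bar U\,Ff)=\langle[U],f\rangle$ for all $U$. Thus $[Ff]$ is the positive-sequence fundamental of $f$, and $|Ff|\le\|f\|$. Quantities are in per unit, so the nominal voltage is $[1]$. The identity matrix is $\mathrm{Id}$, and $C$ denotes constants that may change from line to line.

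## 2. Problem Formulation

The microgrid is a connected graph $(\mathcal V,\mathcal E)$ with inverter buses $\mathcal V_I=\{1,\dots,n\}$, $n\ge2$, and load buses $\mathcal V_L$. A branch $e$ from bus $e^+$ to bus $e^-$ carries a current $i_e\in\mathbb R^3$ with

$$L_e\,\tfrac{d}{dt}i_e=-R_ei_e+v_{e^+}-v_{e^-}, \tag{2}$$

where $R_e$ and $L_e$ are arbitrary symmetric positive definite $3\times3$ matrices. Inverter $m$ imposes the voltage $v_m$. It is attached to a load bus by a single output branch, which carries its output current $i_m$.

**Assumption 1.** Each load bus $b$, with net incoming current $i_b$, obeys

$$M_b\dot x_b\in-A_b(x_b)+G_bi_b+u_b(t),\qquad v_b=G_b^\top x_b. \tag{3}$$

Here $x_b$ is finite dimensional, $M_b=M_b^\top\succ0$, and $u_b$ is bounded, measurable and $T$-periodic. The set-valued map $A_b$ is maximal monotone, and for some $\mu>0$ it satisfies $(x-x')^\top(a-a')\ge\mu|x-x'|^2$ for all $a\in A_b(x)$ and $a'\in A_b(x')$.

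**Remark 1.** Physically, every load bus has some capacitance and every storage element has some loss. Both may be arbitrarily small. Unbalanced RLC loads and periodic harmonic sources are included. So is an ideal six-pulse diode bridge, with input current $i_r$ and DC voltage $v_d$:

$$\begin{aligned}
C_b\dot v_b&=-v_b/R_b-i_r+i_b,\\
L_r\tfrac{d}{dt}i_r&\in v_b-R_ri_r-\partial_{i_r}\Phi,\\
C_d\dot v_d&\in-v_d/R_d+\partial_{v_d}\Phi .
\end{aligned}$$

Here $\Phi=\frac12v_d\|i_r\|_1$ on $\{\mathbf 1^\top i_r=0\}\times\{v_d\ge0\}$. This is a continuous convex–concave function on a product of closed convex sets, so $(\partial_{i_r}\Phi,-\partial_{v_d}\Phi)$ is maximal monotone [24]. A single-phase bridge has $\Phi=v_d|i_r|$. Constant power loads violate Assumption 1 and are added in Section 4.3.

Let $d_m>0$ be the rated current of inverter $m$. Tuples indexed by the inverters carry the weighted product $\langle f,g\rangle=\sum_md_m\langle f_m,g_m\rangle$ and its norm, and the same convention applies to tuples of phasors. We write $f_{\rm av}=\sum_md_mf_m/\sum_md_m$ and $f^\perp=f-f_{\rm av}\mathbf 1$.

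Fix a finite-dimensional space $\mathcal H_0\subset\mathcal H$ of trigonometric polynomials that contains every $[U]$, and let $\Pi_0$ be the orthogonal projection onto it. The inverters synthesize voltages in $\mathcal H_0$. For example, $\mathcal H_0$ may consist of all sequences of all harmonics up to a given order. Put

$$V_m=Fv_m,\qquad I_m=Fi_m,\qquad S_m=P_m+\jmath Q_m=V_m\bar I_m,\qquad y_m=i_m/d_m,$$

and define the share of inverter $m$ as

$$s_m=\Pi_0y_m+\big[(\bar V_m-1)Fy_m\big]\in\mathcal H_0. \tag{4}$$

Its phasor is $Fs_m=(P_m-\jmath Q_m)/d_m$. Its other components are the harmonic and unbalanced components of $i_m/d_m$ in $\mathcal H_0$.

**Definition 1 (Proportional Sharing).** The load is proportionally shared if $s_1=\dots=s_n$. Equivalently, $P_m$, $Q_m$ and all remaining current components in $\mathcal H_0$ are proportional to $d_m$.

**Definition 2 (Security Constraints).** Each inverter has a nonempty compact convex set $\mathcal C_m\subset\mathcal H_0$ on which $|Ff-1|\le\epsilon$. The security constraints hold if $v^k\in\mathcal C:=\prod_m\mathcal C_m$ for all $k$.

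An example is $\mathcal C_m=\{f:|Ff-1|\le\epsilon,\ \|f-[Ff]\|\le\epsilon'\}$. It bounds voltage magnitudes, angle differences, distortion and unbalance.

A *profile* is an element of $\mathcal H_0^n$, applied periodically. Lemma 1 below shows that it has a unique periodic response. As in [4, 9], we fix the common voltage level by regulating an average. The target set is

$$\mathcal X_e=\{v\in\mathcal C:\ v_{\rm av}=[1],\ \ s_1=\dots=s_n,\ \ |I_m|\le d_m\text{ for all }m\}, \tag{5}$$

where $s_m$ and $I_m$ are evaluated on the periodic response. Convergence to such a response includes frequency regulation.

Two numbers summarize the network. Let $\rho>0$ be the largest number such that $R_e\succeq(\rho/d_m)\mathrm{Id}$ on the output branch of every inverter $m$. For each branch put

$$g_e=\Big(\max_\psi\psi^\top R_e\psi+\omega^2\max_\psi\psi^\top L_eR_e^{-1}L_e\psi\Big)^{-1},$$

with both maxima over unit vectors $\psi\perp\mathbf 1$. A balanced branch of impedance $Z$ has $g_e=\mathrm{Re}(1/Z)$.

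**Definition 3 (Grid Strength).** The strength $\lambda>0$ is the largest number such that

$$\sum_{e\in\mathcal E}g_e|U_{e^+}-U_{e^-}|^2\ge\lambda\sum_{m\in\mathcal V_I}d_m|U_m-U_{\rm av}|^2\quad\text{for all }U\in\mathbb C^{\mathcal V}. \tag{6}$$

**Assumption 2.** The communication graph $(\mathcal V_I,\mathcal E_c)$ is undirected and connected. At the end of cycle $k$, link $\{m,l\}$ either completes a two-way exchange ($\beta^k_{ml}=1$) or fails at both ends ($\beta^k_{ml}=0$). The vectors $\beta^0,\beta^1,\dots$ are independent and identically distributed, and $p_{ml}=\mathbb E\beta_{ml}^k>0$.

Failures within one cycle may be correlated. Reliable communication is the case $p_{ml}=1$.

## 3. A Distributed Waveform Control Framework

### 3.1 Existence of Solutions

Collect the branch currents and load states in $x$. Equations (2) and (3) read $M\dot x\in-A(x)+Bv+u$ with $M\succ0$. The map $A$ consists of the $A_b$, the $R_e$ and a skew-symmetric interconnection. Hence $M^{-1}A$ is maximal monotone for the inner product $x^\top Mx'$.

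We use the following result [15, Theorem 3.4 and Proposition 3.8]. A finite-dimensional maximal monotone inclusion with locally integrable forcing has exactly one solution from each initial state in the closure of its domain. The solution is continuous for $t\ge0$ and locally absolutely continuous for $t>0$. Initial states are always taken in this closure.

Let a tilde denote the difference between two solutions, and put $W=\frac1{2T}\tilde x^\top M\tilde x$. The interconnection terms cancel, so almost everywhere

$$T\dot W\le\sum_m\tilde v_m^\top\tilde i_m-\sum_e\tilde i_e^\top R_e\tilde i_e-\mu\sum_b|\tilde x_b|^2. \tag{7}$$

Let $D_k$ and $X_k$ be the averages over cycle $k$ of $\sum_e\tilde i_e^\top R_e\tilde i_e$ and $\sum_b|\tilde x_b|^2$. Integrating (7) and using the definition of $\rho$ gives

$$W((k+1)T)-W(kT)\le\langle\tilde v^k,\tilde y^k\rangle-D_k-\mu X_k,\qquad D_k\ge\rho\|\tilde y^k\|^2. \tag{8}$$

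**Lemma 1.** *Under Assumption 1, every profile has a unique $T$-periodic response. The responses to two profiles satisfy $\|\tilde y\|\le\|\tilde v\|/\rho$.*

**Proof.** For $\tilde v=0$, (7) gives $\dot W\le-W/C$. The period map is therefore a contraction of a closed set, and it has a unique fixed point. For two periodic responses, (8) gives $\rho\|\tilde y\|^2\le\langle\tilde v,\tilde y\rangle$. ∎

### 3.2 Distributed Controller Design

Choose a gain $h>0$ and link weights $a_{ml}=a_{lm}>0$ with $\sum_la_{ml}\le d_m/2$. Sums over $l$ run over the neighbors of $m$. Each link stores a waveform $\zeta_{ml}=-\zeta_{lm}\in\mathcal H_0$, with arbitrary initial value. The controller is

$$\begin{aligned}
\xi_m^k&=[1]+\frac1{d_m}\sum_l\zeta_{ml}^k,&
v_m^k&=\mathrm{proj}_{\mathcal C_m}(\xi_m^k),\\
z_m^k&=h\,s_m^k+\xi_m^k-v_m^k,&
\zeta_{ml}^{k+1}&=\zeta_{ml}^k-\beta_{ml}^ka_{ml}(z_m^k-z_l^k).
\end{aligned} \tag{9}$$

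Inverter $m$ applies $v_m^k$ during cycle $k$, computes $s_m^k$ from its own measured current, and sends $z_m^k$. It does not wait for the circuit to settle. By construction, $v^k\in\mathcal C$ and $\xi^k_{\rm av}=[1]$ in every cycle.

Write $\nu=\xi-v$ for the clipped part of the request. When $\nu=0$, (9) integrates differences of shares, as the controller of [1] does. The choice of weights gives

$$\sum_{\{m,l\}\in\mathcal E_c}a_{ml}\|f_m-f_l\|^2\le\|f\|^2\quad\text{for all }f\in\mathcal H^n. \tag{10}$$

An *equilibrium* is a tuple $\xi^*\in\mathcal H_0^n$ with $\xi^*_{\rm av}=[1]$, together with the periodic response $x^*$ to $v^*=\mathrm{proj}_{\mathcal C}(\xi^*)$, such that all $z_m^*$ are equal. Since the communication graph is connected, some link states produce $\xi^*$. An equilibrium is thus a solution of the closed loop.

**Proposition 1.** *Under Assumptions 1 and 2, an equilibrium exists. At any equilibrium, all inverters with $\nu_m^*=0$ have equal shares. Every $v\in\mathcal X_e$ gives an equilibrium with $\xi^*=v$.*

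**Proof.** Let $s(v)$ be the shares in the periodic response to $v$, and put

$$\Xi(v)=[1]\mathbf 1+(v-hs(v))^\perp. \tag{11}$$

By Lemma 1, $\mathrm{proj}_{\mathcal C}\circ\Xi$ is a continuous self-map of $\mathcal C$. Brouwer's theorem gives a fixed point $v^*$. With $\xi^*=\Xi(v^*)$ we have $(hs(v^*)+\xi^*-v^*)^\perp=0$, so $\xi^*$ is an equilibrium. The other two claims follow from $z_m=hs_m+\nu_m$. ∎

### 3.3 Analysis of the Closed Loop

Assumptions 1 and 2 are in force throughout this subsection. Fix an equilibrium, and let tildes denote deviations from it.

**Definition 4.** The equilibrium is *globally exponentially stable* if there are $C>0$ and $q\in(0,1)$ such that, for all initial states and all $k$,

$$\mathbb E\Big(\|\tilde\xi^k\|^2+\sup_{kT\le t\le(k+1)T}|\tilde x(t)|^2\Big)\le Cq^k\big(\|\tilde\xi^0\|^2+|\tilde x(0)|^2\big).$$

The constants may depend on the whole microgrid. Multiplying by $q^{-k/2}$ and summing shows that convergence is also exponential almost surely.

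For $f\in\mathcal H_0^n$ with $f_{\rm av}=0$, define

$$\Psi(f)=\min\Big\{\frac1{2h}\sum_{\{m,l\}\in\mathcal E_c}\frac{\|\eta_{ml}\|^2}{p_{ml}a_{ml}}:\ \eta_{ml}=-\eta_{lm}\in\mathcal H_0,\ \ \sum_l\eta_{ml}=d_mf_m\Big\}.$$

By connectivity, $\Psi$ is a positive definite quadratic form. Put $\mathcal L_k=W(kT)+\Psi(\tilde\xi^k)$.

**Lemma 2.** *For every $k$,*

$$\mathbb E(\mathcal L_{k+1}-\mathcal L_k)\le\mathbb E\Big(-D_k-\mu X_k-\frac{\|\tilde\nu^k\|^2}{2h}+\frac h2\|\tilde s^k\|^2+\langle\tilde v^k,\tilde y^k-\tilde s^k\rangle\Big). \tag{12}$$

*Moreover, $\|v^{k+1}-v^k\|\le\|\tilde z^k\|$.*

**Proof.** Condition on $\beta^0,\dots,\beta^{k-1}$. These determine all signals in cycle $k$, and we drop the superscript $k$. Let $\eta$ attain the minimum for $\tilde\xi$. Since the $z_m^*$ are equal, $\eta_{ml}-\beta_{ml}a_{ml}(\tilde z_m-\tilde z_l)$ is admissible for $\tilde\xi^{k+1}$. The conditional expected increase of $\Psi$ is therefore at most

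$$\frac1{2h}\sum_{\{m,l\}}\Big(-2\langle\eta_{ml},\tilde z_m-\tilde z_l\rangle+a_{ml}\|\tilde z_m-\tilde z_l\|^2\Big)\le-\frac1h\langle\tilde\xi,\tilde z\rangle+\frac1{2h}\|\tilde z\|^2,$$

where we used (10). Substitute $\tilde\xi=\tilde v+\tilde\nu$ and $\tilde z=h\tilde s+\tilde\nu$. The terms in $\langle\tilde\nu,\tilde s\rangle$ cancel. Projection onto a convex set satisfies $\langle\tilde v,\tilde\nu\rangle\ge0$. Hence

$$-\frac1h\langle\tilde\xi,\tilde z\rangle+\frac1{2h}\|\tilde z\|^2\le-\langle\tilde v,\tilde s\rangle+\frac h2\|\tilde s\|^2-\frac1{2h}\|\tilde\nu\|^2. \tag{13}$$

Adding (8) proves (12).

The linear map $\tilde z^k\mapsto\xi^k-\xi^{k+1}$ is self-adjoint for the weighted product, and by (10) its spectrum lies in $[0,1]$. The last claim follows because projections are nonexpansive. ∎

The last term of (12) arises because powers, and not currents, are shared. It involves the voltages only through their phasors. The next lemma bounds these phasors by the line losses, without using the load equations.

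For an integer $N\ge1$, let $w_N$ be the continuous window that vanishes outside $[0,(N+1)T]$, equals $1/N$ on $[T,NT]$, and is linear on the first and last cycles. It satisfies $\sum_{r=0}^Nw_N(t+rT)=1$ on $[0,T]$, and

$$\frac1T\int\Big(w_N^2+\frac{\dot w_N^2}{\omega^2}\Big)dt=\frac{N-\frac13+\frac1{2\pi^2}}{N^2}\le\frac1N. \tag{14}$$

The windowed phasor of a signal $f$ is $F_N^kf=F\big(\sum_{r=0}^Nw_N(\cdot+rT)f^{k+r}\big)$. For a periodic signal it equals the ordinary phasor.

**Lemma 3.** *For all $k\ge0$ and $N\ge1$,*

$$\sum_eg_e\big|F_N^k\tilde v_{e^+}-F_N^k\tilde v_{e^-}\big|^2\le\frac1N\sum_{r=0}^ND_{k+r}, \tag{15}$$

$$\|\tilde V^k\|\le\Big(\frac1{N\lambda}\sum_{r=0}^ND_{k+r}\Big)^{1/2}+\|\tilde\nu^k\|+\sum_{r=0}^{N-1}\|\tilde z^{k+r}\|. \tag{16}$$

**Proof.** Let $|U|=1$ and $\psi(t)=w_N(t-kT)[U](t)$. By (2) and integration by parts,

$$\mathrm{Re}\big(\bar U(F_N^k\tilde v_{e^+}-F_N^k\tilde v_{e^-})\big)=\frac1T\int(R_e\psi-L_e\dot\psi)^\top\tilde i_e\,dt.$$

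Both $\psi$ and $\dot\psi$ are orthogonal to $\mathbf 1$, with $|\psi|^2=w_N^2$ and $|\dot\psi|^2=\dot w_N^2+\omega^2w_N^2$. The product $\psi^\top L_e\dot\psi$ integrates to zero. By (14),

$$\frac1T\int\big|R_e^{-1/2}(R_e\psi-L_e\dot\psi)\big|^2dt=\frac1T\int\big(\psi^\top R_e\psi+\dot\psi^\top L_eR_e^{-1}L_e\dot\psi\big)dt\le\frac1{Ng_e}.$$

Apply the Cauchy–Schwarz inequality, maximize over $U$, and sum over $e$. This proves (15).

Let $\hat V$ be the tuple of the $F_N^k\tilde v_m$ over the inverters. By (6) and (15), $\|\hat V^\perp\|$ is at most the first term of (16). Summation by parts gives

$$\hat V_m-\tilde V_m^k=F\Big(\sum_{r=0}^{N-1}\Big(\sum_{r'>r}w_N(\cdot+r'T)\Big)\big(v_m^{k+r+1}-v_m^{k+r}\big)\Big).$$

The inner sums take values in $[0,1]$. By Lemma 2, $\|\hat V-\tilde V^k\|$ is thus at most the last term of (16). Finally, $\tilde\xi_{\rm av}^k=0$ gives $\tilde v^k_{\rm av}=-\tilde\nu^k_{\rm av}$, so $\|\tilde V^k_{\rm av}\mathbf 1\|\le\|\tilde\nu^k\|$. The triangle inequality proves (16). ∎

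**Lemma 4.** *The equilibrium is globally exponentially stable if there is a constant $C$ such that, for all initial states and all $k_0$,*

$$\sum_{k\ge k_0}\mathbb E\big(D_k+X_k+\|\tilde\nu^k\|^2\big)\le C\,\mathbb E\mathcal L_{k_0}. \tag{17}$$

**Proof.** On the output branch $e$ from inverter $m$ to bus $b$ we have $\tilde v_m=R_e\tilde i_e+L_e\frac d{dt}\tilde i_e+G_b^\top\tilde x_b$. Multiply by $\sin^2(\pi t/T)\,\tilde v_m$ and integrate by parts over cycle $k$. All norms on $\mathcal H_0$ are equivalent, and differentiation is bounded on it. Hence

$$\|\tilde v^k\|^2\le C(D_k+X_k). \tag{18}$$

Completing the square in (7) gives

$$W(t')\le W(t)+C\|\tilde v^k\|^2\quad\text{for }kT\le t\le t'\le(k+1)T. \tag{19}$$

Averaging over $t$ yields $W((k+1)T)\le C(D_k+X_k)$. Also $\Psi(\tilde\xi^k)\le C(\|\tilde v^k\|^2+\|\tilde\nu^k\|^2)$.

By (17), the tails $\mathcal T_k=\sum_{r\ge k}\mathbb E\mathcal L_r$ are finite and satisfy $\mathcal T_k\le C\,\mathbb E\mathcal L_k=C(\mathcal T_k-\mathcal T_{k+1})$ for some $C>1$. Thus $\mathbb E\mathcal L_k\le C(1-1/C)^k\mathcal L_0$. Inequality (19) and $\|\tilde v^k\|\le\|\tilde\xi^k\|$ extend the bound to the whole cycle. ∎

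For $Nh<1$ define

$$\begin{aligned}
\kappa&=\frac1{1-Nh}\left(\sqrt{\frac{N+1}{N\lambda}+2h(N+1)^2}+\frac{Nh(1+\epsilon)}{\sqrt\rho}\right),\\
\theta&=\kappa^2+\frac{\epsilon\kappa}{\sqrt\rho}+\frac h2\Big(\kappa+\frac{1+\epsilon}{\sqrt\rho}\Big)^2 .
\end{aligned} \tag{20}$$

**Proposition 2.** *Suppose that $Nh<1$ and $\theta<1$ for some integer $N\ge1$. Then any equilibrium with $|I_m^*|\le d_m$ for all $m$ is globally exponentially stable.*

**Proof.** By (4), $\tilde s_m=\Pi_0\tilde y_m+[c_m]$, where

$$c_m=(\bar V_m-1)F\tilde y_m+\overline{\tilde V_m}\,Fy_m^*.$$

The projection in (9) ensures $|V_m-1|\le\epsilon$ along every trajectory, and $|Fy_m^*|\le1$ by hypothesis. Since $\tilde v^k\in\mathcal H_0^n$, the second part of (8) gives

$$|\langle\tilde v^k,\tilde y^k-\tilde s^k\rangle|\le\|\tilde V^k\|\Big(\|\tilde V^k\|+\epsilon\sqrt{D_k/\rho}\Big),\qquad\|\tilde s^k\|\le\|\tilde V^k\|+(1+\epsilon)\sqrt{D_k/\rho}. \tag{21}$$

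Fix $k_0$ and $K>k_0+N$. For a sequence $f$ put $\|f\|_K^2=\sum_{k=k_0}^{K-1}\mathbb E\|f^k\|^2$. Define

$$\Delta^2=\sum_{k=k_0}^{K-1}\mathbb ED_k,\qquad\Theta^2=\Delta^2+\frac{\|\tilde\nu\|_K^2}{2h},\qquad e_K^2=\sum_{k=K-N}^{K-1}\mathbb E\|\tilde V^k\|^2.$$

Apply (16) for $k_0\le k<K-N$ and use Minkowski's inequality. With $\tilde z=h\tilde s+\tilde\nu$ we get

$$\|\tilde V\|_K\le\sqrt{\frac{N+1}{N\lambda}}\,\Delta+(N+1)\|\tilde\nu\|_K+Nh\|\tilde s\|_K+e_K.$$

Bound the first two terms together by the Cauchy–Schwarz inequality, and the third by (21). The result is

$$\|\tilde V\|_K\le\kappa\Theta+\frac{e_K}{1-Nh}. \tag{22}$$

Now sum (12) over $k_0\le k<K$ and insert (21) and (22):

$$\Theta^2+\mu\sum_{k=k_0}^{K-1}\mathbb EX_k\le\mathbb E\mathcal L_{k_0}+\theta\,\Theta^2+C(e_K\Theta+e_K^2). \tag{23}$$

The security constraints give $e_K^2\le4N\epsilon^2\sum_md_m$. Since $\theta<1$, (23) bounds $\Theta$ uniformly in $K$. By (22), $\sum_k\mathbb E\|\tilde V^k\|^2$ is then finite, so $e_K\to0$. Letting $K\to\infty$ in (23) gives (17), and Lemma 4 applies. ∎

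### 3.4 Feedback Gain Design

Gain design now reduces to the scalar test $\theta<1$. Let $h^*=h^*(\lambda,\rho,\epsilon)$ be the supremum of the gains that pass it for some $N$.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (1) hold. Then $h^*>0$, and for every $h\in(0,h^*)$ the controller (9) has the following properties.*

*(a) The security constraints hold in every cycle.*

*(b) If $\mathcal X_e\ne\emptyset$, then $\mathcal X_e$ is a single profile, and its equilibrium is globally exponentially stable. The microgrid thus converges from every initial state to exact proportional sharing, at nominal frequency and nominal average voltage.*

*(c) Even if $\mathcal X_e=\emptyset$, any equilibrium with $|I_m^*|\le d_m$ for all $m$ is globally exponentially stable, and its unclipped inverters share exactly.*

**Proof.** Let $h\to0$ and then $N\to\infty$ in (20). Then $\kappa\to\lambda^{-1/2}$, and $\theta$ tends to the left side of (1). Hence $h^*>0$. Since $\theta$ increases with $h$, every $h<h^*$ passes the test. Part (a) holds by construction. Parts (b) and (c) follow from Propositions 1 and 2, because a globally stable equilibrium excludes all others. ∎

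**Remark 2.** The number $\theta$ decreases in $\lambda$ and $\rho$, so lower bounds on these suffice for the design. The gain does not otherwise depend on the network. It is also independent of $\mathcal H_0$, the link probabilities and the loads. In particular, the loads may be much slower than the controller.

**Remark 3.** Consider three inverters of unit rating, with impedances typical of a low voltage laboratory microgrid (cf. [25]). Each output impedance is $0.0021+0.0076\jmath$. The three load buses form a path with line impedances $0.016+0.007\jmath$ and $0.024+0.040\jmath$. Then $\lambda\approx10.7$. With the bounds $\lambda=10$ and $\rho=0.002$, and with $\epsilon=0.06$, the choice $N=4$, $h=5\cdot10^{-4}$ gives $\theta\approx0.92$. This one evaluation certifies the gain for all loads that satisfy Assumption 1.

## 4. Flexible Operation of Microgrids

### 4.1 Plug-and-Play Operation and Permanent Loss of Links

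When a link is permanently lost, both ends delete its state $\zeta_{ml}$. When an inverter is unplugged, its output branch and its links are removed. The identity $\xi_{\rm av}=[1]$ then holds automatically over the remaining inverters.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold for the full microgrid. Remove any inverters and links such that at least two inverters remain and their communication graph is connected. Then conclusions (a)–(c) hold for the reduced microgrid and its target set, with the same $h$ and $a_{ml}$.*

**Proof.** The bounds involving $\rho$, $\epsilon$ and the weights are inherited, so it suffices to show that $\lambda$ does not decrease. Given $U$ on the reduced network, assign to each removed inverter the value at its load bus. This leaves the left side of (6) unchanged. The sum on the right equals $\min_{c\in\mathbb C}\sum_md_m|U_m-c|^2$, which cannot increase when terms are dropped. ∎

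### 4.2 Weak Grids

Condition (1) fails for long feeders and for nearly lossless networks. In such networks the inverters can share currents, by omitting the second term of (4).

**Theorem 2.** *Let Assumptions 1 and 2 hold, use $s_m=\Pi_0y_m$ in (9), and let $0<h<2\rho$. For any $\lambda$ and $\epsilon$, the security constraints hold in every cycle, and the closed loop has a unique equilibrium, which is globally exponentially stable.*

*If some $v\in\mathcal C$ with $v_{\rm av}=[1]$ has $\Pi_0y_1=\dots=\Pi_0y_n$, then $v$ is the limit. In that case $|S_m/d_m-S_l/d_l|\le2\epsilon|I_m|/d_m$ for all $m,l$.*

**Proof.** The proofs of Proposition 1 and Lemmas 2 and 4 apply unchanged. In (12) the last term now vanishes, and $\frac h2\|\tilde s^k\|^2\le\frac h{2\rho}D_k$. Summing gives (17). A profile as in the statement is an equilibrium, so it is the limit. There $I_m/d_m=I_l/d_l$ and $|V_m-V_l|\le2\epsilon$, which gives the last bound. ∎

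### 4.3 Constant Power Loads

We model a regulated load as one that measures its voltage phasor over two cycles and then ramps its current to a new value. At bus $b$ it draws the additional current $[\Gamma_b(t)](t)$, which is subtracted from $i_b$ in (3). The envelope $\Gamma_b$ is continuous and linear on each cycle, with

$$\Gamma_b((k+3)T)=f_b(F_1^kv_b),\qquad k\ge0. \tag{24}$$

Its values at $0$, $T$ and $2T$ are arbitrary. The map $f_b:\mathbb C\to\mathbb C$ is bounded and $\ell_b$-Lipschitz. The choice $f_b(U)=\bar S\,U/\max(|U|,E_0)^2$ draws the constant power $S$ at all voltages above $E_0$, and it has $\ell_b=|S|/E_0^2$.

Put $\bar\ell=\sum_b\ell_b/\sum_md_m$. Let $\chi$ be the least number such that

$$\sum_b\ell_b|U_b-U_{\rm av}|^2\le\chi\sum_eg_e|U_{e^+}-U_{e^-}|^2\quad\text{for all }U\in\mathbb C^{\mathcal V},$$

where $U_{\rm av}$ is still the average over the inverters.

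**Theorem 3.** *Let Assumptions 1 and 2 hold, use the shares (4), and add the loads (24). Suppose that $Nh<1$ and $\theta+2\chi+8h\bar\ell<1$ for some $N$. This holds for all small $h$ if*

$$\frac1\lambda+\frac\epsilon{\sqrt{\lambda\rho}}+2\chi<1.$$

*If the microgrid has a $T$-periodic solution $(v^*,x^*,\Gamma^*)$ that meets the conditions in (5), then from every initial state $v^k\to v^*$ and $x(t)-x^*(t)\to0$ almost surely.*

**Proof.** The inputs $v$ and $\Gamma_b$ are bounded, so strong monotonicity bounds $x$ uniformly over time and over link failures. The right side of (7) gains the term $-\sum_b\tilde v_b^\top[\tilde\Gamma_b]$. Lemma 3 and inequalities (18), (21) and (22) are unaffected.

Put $\hat U_b^k=F_1^k\tilde v_b$ at every bus, and $\tilde f_b^k=\tilde\Gamma_b((k+3)T)$. Then $|\tilde f_b^k|\le\ell_b|\hat U_b^k|$. For $t\ge3T$ we have $\tilde\Gamma_b(t)=\sum_{k\ge0}w_1(t-(k+2)T)\tilde f_b^k$. Hence, with a constant $C$ independent of $K$,

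$$\Big|\frac1T\int_0^{KT}\tilde v_b^\top[\tilde\Gamma_b]\,dt\Big|\le\sum_{k=0}^{K-4}|\tilde f_b^k|\,|\hat U_b^{k+2}|+C\le\ell_b\sum_{k=0}^{K-2}|\hat U_b^k|^2+C.$$

From $\tilde v_{\rm av}=-\tilde\nu_{\rm av}$ we get $(\sum_md_m)^{1/2}|\hat U_{\rm av}^k|\le\|\tilde\nu^k\|+\|\tilde\nu^{k+1}\|$. Take $k_0=0$ in the notation of Proposition 2. The definition of $\chi$ and (15) with the window $w_1$ give

$$\sum_{k=0}^{K-2}\sum_b\ell_b\,\mathbb E|\hat U_b^k|^2\le\Big(\sqrt{2\chi}\,\Delta+2\bar\ell^{1/2}\|\tilde\nu\|_K\Big)^2\le(2\chi+8h\bar\ell)\,\Theta^2.$$

Thus (23) holds with $\theta+2\chi+8h\bar\ell$ in place of $\theta$ and with a constant added on the right. It follows that $\sum_k\mathbb E(D_k+X_k)<\infty$, so $D_k+X_k\to0$ almost surely. By (18) and (24), $\tilde v$ and $\tilde\Gamma_b$ tend to zero. The modified inequality (7) gives $\dot W\le-W/C+C(|\tilde v|^2+|\tilde\Gamma|^2)$, and therefore $\tilde x\to0$. ∎

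## 5. Sharpness of the Threshold

As $\epsilon\to0$ with $\rho$ fixed, condition (1) becomes $\lambda>1$. We now show that this threshold belongs to the sharing problem itself, even for a central planner who knows the network.

**Definition 5.** The problem $\mathrm{SHARE}(\lambda_0,\rho_0,\epsilon)$ takes as input a microgrid with rational data and the following properties:

- it has $n$ inverters of unit rating, balanced branches and balanced passive constant impedance loads;
- $\lambda\ge\lambda_0$ and $\rho\ge\rho_0$;
- $\mathcal H_0=\{[U]:U\in\mathbb C\}$, and each $\mathcal C_m$ is a disc $|V_m-1|\le\epsilon_m$ with $0<\epsilon_m\le\epsilon$.

The task is to distinguish the case $\mathcal X_e\ne\emptyset$ from the case in which every profile in $\mathcal C$ has $\max_{m,l}|S_m-S_l|>n^{-9}$.

The second case ignores the average voltage and the ratings, so hardness does not come from those requirements. Let $J=\mathbf 1\mathbf 1^\top/n$. The following lemma is proved in the Appendix.

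**Lemma 5.** *Let $0<\lambda_0<1$. There are a rational $\alpha\in(0,1)$, a Gaussian rational $\phi$ with $|\phi|=1$ and $\mathrm{Re}\,\phi\ge\frac12$, and constants $\rho_1,c_0>0$ with the following property. Put $\gamma=-\alpha\phi^2$. For every $n\ge2$ and every complex symmetric $E$ with $\|E\|_2\le c_0/n$, there is a microgrid with unit ratings, balanced RL branches, parallel RC loads, $\lambda\ge\lambda_0$ and $\rho=\rho_1$, whose periodic response is*

$$I=YV,\qquad Y=\alpha(\mathrm{Id}-J)+\gamma J+E.$$

*For Gaussian rational $E$, its data are computable in polynomial time.*

**Theorem 4.**

*(a) Let $\lambda_0>1$, $\rho_0>0$ and $\epsilon<\sqrt{\lambda_0\rho_0}\,(1-1/\lambda_0)$. Then $\mathrm{SHARE}(\lambda_0,\rho_0,\epsilon)$ is solvable in polynomial time.*

*(b) Let $0<\lambda_0<1$. Then for all sufficiently small $\rho_0>0$ and every $\epsilon>0$, $\mathrm{SHARE}(\lambda_0,\rho_0,\epsilon)$ is NP-hard.*

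**Proof.** (a) Condition (1) holds for $(\lambda_0,\rho_0,\epsilon)$. Fix $N$ and a rational $h$ with $Nh<1$ and $\theta<1$ for these values. Starting from the nominal profile, iterate $v=\mathrm{proj}_{\mathcal C}(\xi)$ and $\xi^+=\Xi(v)$, with $\Xi$ from (11).

Suppose $v^*\in\mathcal X_e$, and let tildes denote deviations from it. Then $\tilde\xi^+=\tilde\xi-\tilde z^\perp$. Put $D=\sum_eg_e|\tilde V_{e^+}-\tilde V_{e^-}|^2$, which is $D_k$ for the two periodic responses, and put $\Theta^2=D+\|\tilde\nu\|^2/(2h)$. By (8) and (6),

$$\langle\tilde v,\tilde y\rangle\ge D,\qquad\|\tilde V\|^2\le D/\lambda_0+\|\tilde\nu\|^2\le\kappa^2\Theta^2.$$

Inequalities (13) and (21) give $\|\tilde\xi^+\|^2\le\|\tilde\xi\|^2-2h(1-\theta)\Theta^2$. Also $\|\tilde\xi\|\le\|\tilde V\|+\|\tilde\nu\|\le2\kappa\Theta$. The distance to $v^*$ therefore contracts by a factor independent of the instance. By Lemma 1, $O(\log n)$ iterations produce a profile in $\mathcal C$ with sharing error at most $n^{-9}$.

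Each iterate can be rounded to polynomially many bits while keeping its average, and the rounding errors sum geometrically. The algorithm accepts if the final profile, rounded within $\mathcal C$, has sharing error at most $n^{-9}$. In the second case of Definition 5 no profile passes this test.

(b) We reduce from one-in-three satisfiability without negations, which is NP-complete [26, problem LO4]. Its input is a family of triples of $n_0$ Boolean variables, and each triple must contain exactly one true variable. Equivalently, we seek $\sigma\in\{\pm1\}^{2n_0}$ such that $\sigma_m+\sigma_{m+n_0}=0$ for $m\le n_0$ and every triple sums to $-1$. List each equation twice, with opposite signs, and write the system as $H\sigma=\tau$. The columns of $H$ sum to zero, each row has at most three nonzero entries, and all entries of $H$ and $\tau$ lie in $\{0,\pm1\}$.

Take one *variable inverter* $m$ for each column and one *equation inverter* $l$ for each row, $n$ in total. By repeating triples we may assume that $n$ exceeds any given constant. Put $\eta=n^{-3}$ and define

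$$E_{lm}=E_{ml}=\eta H_{lm},\qquad E_{ll}=\alpha\eta^2-\eta\sum_mH_{lm}-\eta^2\phi\,\tau_l,$$

with all other entries zero. For large $n$ the absolute row sums are at most $n\eta$, so $\|E\|_2\le n\eta\le c_0/n$ and Lemma 5 applies. Give the variable inverters discs of radius $2\eta$ and the equation inverters discs of radius $\eta^3$. For large $n$ both radii are at most $\epsilon$. This is a valid instance whenever $\rho_0\le\rho_1$.

Write $V=\mathbf 1+\delta$, and put

$$\gamma_1=\gamma+(\gamma-\alpha)\delta_{\rm av},\qquad r_l=\eta\Big(\sum_mH_{lm}\delta_m-\eta\phi\,\tau_l\Big).$$

The currents of the variable and equation inverters are

$$I_m=\gamma_1+\alpha\delta_m+\eta\sum_lH_{lm}\delta_l,\qquad I_l=\gamma_1+\alpha\eta^2+r_l+(\alpha+E_{ll})\delta_l. \tag{25}$$

Suppose first that $H\sigma=\tau$. Take $\delta_m=\eta\phi\sigma_m$ and $\delta_l=0$. Then $\delta_{\rm av}=0$ and $r_l=0$. Since $\alpha\phi+\gamma\bar\phi=0$, (25) gives $\bar S=\gamma+\alpha\eta^2$ at every inverter. All currents have modulus at most $\alpha(1+\eta)$, which is at most one for large $n$. Hence $\mathcal X_e\ne\emptyset$.

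Conversely, suppose that a profile in $\mathcal C$ has sharing error at most $n^{-9}=\eta^3$. All implied constants below are absolute. By (25),

$$\bar S_l=\gamma_1+\alpha\eta^2+r_l+O(\eta^3).$$

Opposite rows have opposite $r_l$, so $r_l=O(\eta^3)$ for every $l$. The pairing equations then give $\delta_m+\delta_{m+n_0}=O(\eta^2)$, and hence $\delta_{\rm av}=O(\eta^2)$. Using (25) again,

$$\bar S_m-\bar S_l=\alpha\big(\delta_m-\phi^2\bar\delta_m+|\delta_m|^2-\eta^2\big)+O(\eta^3).$$

Write $\delta_m=\eta\phi(t_m+\jmath t_m')$ with $t_m,t_m'$ real. From here on the constants may also depend on $\alpha$. The last display gives

$$2\jmath\eta\phi\,t_m'+\eta^2\big(t_m^2+t_m'^2-1\big)=O(\eta^3).$$

Its imaginary part gives $t_m'=O(\eta^2)$, because $\mathrm{Re}\,\phi\ge\frac12$. Its real part then gives $t_m=\sigma_m+O(\eta)$ for some $\sigma_m\in\{\pm1\}$. Substituting into $r_l=O(\eta^3)$ shows that the integer $(H\sigma-\tau)_l$ is $O(\eta)$. For large $n$ it vanishes, so $H\sigma=\tau$. ∎

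**Remark 4.** Theorem 4 is a worst-case statement over the loads admitted by Assumption 1. The hard instances use strongly capacitive loads and very narrow limits. The threshold may be lower for a smaller class, such as loads with lagging power factor.

## 6. Conclusion

Under condition (1), a consensus controller with one scalar gain achieves exact sharing of active power, reactive power and selected harmonic and unbalanced currents whenever the target (5) is feasible. The guarantee is global and holds for the circuit equations with heterogeneous lines, rectifier loads, hard inverter voltage limits and random link failures. For tight limits the condition reduces to $\lambda>1$, and below this value the feasibility problem is NP-hard.

The range in which $\lambda\ge1$ but (1) fails remains open. So do communication delays, imperfect clocks and voltage limits at unmeasured load buses.

## Appendix. Proof of Lemma 5

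Choose a rational $\alpha\in(\lambda_0,1)$. Gaussian rationals are dense on the unit circle, so we can take one of the form $\phi=e^{-\jmath(\pi/4+t)}$ with $t>0$ arbitrarily small. Then $\gamma=\alpha(\sin2t+\jmath\cos2t)$. For small $t$ we have $\mathrm{Re}\,\phi\ge\frac12$, both parts of $\gamma$ are positive, and $\mathrm{Re}(\alpha-\gamma)>\lambda_0$.

Give every inverter the output impedance $Z=\rho_1(1+\jmath)$. Put $\alpha'=\alpha/(1-Z\alpha)$ and $\gamma'=\gamma/(1-Z\gamma)$. By continuity we can choose small positive rationals $\rho_1$ and $c_0\le1$ such that $|Z|\le\frac14$ and

$$\mathrm{Re}\,\gamma'>4c_0,\qquad\mathrm{Im}\,\gamma'>4c_0,\qquad\mathrm{Im}(\alpha'-\gamma')<-4c_0,$$

and such that $g:=\mathrm{Re}(\alpha'-\gamma')-4c_0$ is positive with $(2\rho_1+1/g)^{-1}\ge\lambda_0$.

Let $Y_0=Y-E$. Define the symmetric matrices

$$Y'=Y(\mathrm{Id}-ZY)^{-1},\qquad Y_0'=Y_0(\mathrm{Id}-ZY_0)^{-1}=\alpha'(\mathrm{Id}-J)+\gamma'J.$$

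Both $Y$ and $Y_0$ have norm at most $2$. Therefore

$$\|Y'-Y_0'\|_2=\big\|(\mathrm{Id}-ZY)^{-1}E(\mathrm{Id}-ZY_0)^{-1}\big\|_2\le4c_0/n.$$

Attach each inverter to its own load bus. Join load buses $m$ and $l$ by a line of admittance $-Y'_{ml}$, and place the shunt admittance $(Y'\mathbf 1)_m$ at load bus $m$. Each line admittance is within $4c_0/n$ of $(\alpha'-\gamma')/n$, so it is an RL line of conductance at least $g/n$. Each shunt is within $4c_0$ of $\gamma'$, so it is a parallel RC load.

The load buses have admittance matrix $Y'$. Hence $I=Y'(V-ZI)$, which is equivalent to $I=YV$. For arbitrary phasors $V$ at the inverters and $U$ at the load buses, the left side of (6) is at least

$$\frac1{2\rho_1}\|V-U\|^2+g\|U^\perp\|^2\ge\frac{\|V^\perp\|^2}{2\rho_1+1/g}.$$

Thus $\lambda\ge\lambda_0$. The construction needs one inversion of a Gaussian rational matrix, which takes polynomial time. ∎

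## References

[1] C.-Y. Chang and W. Zhang. Distributed control of inverter-based lossy microgrids for power sharing and frequency regulation under voltage constraints. *Automatica*, 66, 2016. arXiv:1501.05890.

[2] J. Schiffer, T. Seel, J. Raisch and T. Sezi. Voltage stability and reactive power sharing in inverter-based microgrids with consensus-based distributed voltage control. *IEEE Trans. Control Syst. Technol.*, 24, 2016.

[3] J. W. Simpson-Porco, Q. Shafiee, F. Dörfler, J. C. Vasquez, J. M. Guerrero and F. Bullo. Secondary frequency and voltage control of islanded microgrids via distributed averaging. *IEEE Trans. Ind. Electron.*, 62, 2015.

[4] V. Nasirian, Q. Shafiee, J. M. Guerrero, F. L. Lewis and A. Davoudi. Droop-free distributed control for AC microgrids. *IEEE Trans. Power Electron.*, 31, 2016.

[5] C. De Persis and N. Monshizadeh. Bregman storage functions for microgrid control. *IEEE Trans. Autom. Control*, 63, 2018.

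[6] B. Abdolmaleki, J. W. Simpson-Porco and G. Bergna-Diaz. Distributed optimization for reactive power sharing and stability of inverter-based resources under voltage limits. arXiv:2302.09241, 2023.

[7] H. A. Gada and M. Ilic. Distributed droop-free control of grid-forming inverters with dynamic line and load modeling. arXiv:2609.07777, 2026.

[8] D. Groß, M. Colombino, J.-S. Brouillon and F. Dörfler. The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control. *IEEE Trans. Control Netw. Syst.*, 6, 2019.

[9] S. Trip, M. Cucuzzella, X. Cheng and J. Scherpen. Distributed averaging control for voltage regulation and current sharing in DC microgrids. *IEEE Control Syst. Lett.*, 3, 2019.

[10] C. Skaga, M. S. Sadabadi and G. Bergna-Diaz. DC microgrids with nested nonlinear distributed control: scalable large-signal stability and voltage containment. arXiv:2602.14725, 2026.

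[11] J. Zhou, S. Kim, H. Zhang, Q. Sun and R. Han. Consensus-based distributed control for accurate reactive, harmonic and imbalance power sharing in microgrids. *IEEE Trans. Smart Grid*, 9, 2018.

[12] J. Lu, M. Zhao, S. Golestan, T. Dragicevic, X. Pan and J. M. Guerrero. Distributed event-triggered control for reactive, unbalanced and harmonic power sharing in islanded AC microgrids. *IEEE Trans. Ind. Electron.*, 69, 2022.

[13] K. Lehmann, A. Grastien and P. Van Hentenryck. AC-feasibility on tree networks is NP-hard. *IEEE Trans. Power Syst.*, 31, 2016.

[14] D. Bienstock and A. Verma. Strong NP-hardness of AC power flows feasibility. *Oper. Res. Lett.*, 47, 2019.

[15] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[16] T. Chaffey and R. Sepulchre. Monotone one-port circuits. arXiv:2111.15407, 2021.

[17] S. Hara, Y. Yamamoto, T. Omata and M. Nakano. Repetitive control system: a new type servo system for periodic exogenous signals. *IEEE Trans. Autom. Control*, 33, 1988.

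[18] A. Pavlov and L. Marconi. Incremental passivity and output regulation. *Syst. Control Lett.*, 57, 2008.

[19] M. Bürger and C. De Persis. Dynamic coupling design for nonlinear output agreement and time-varying flow control. *Automatica*, 51, 2015.

[20] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17, 1992.

[21] Y.-B. Zhao and D. Li. Monotonicity of fixed point and normal mappings associated with variational inequality and its application. *SIAM J. Optim.*, 11, 2001.

[22] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. *Proc. IEEE Conf. Decision and Control*, 2013.

[23] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.

[24] R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.*, 18, Part 1, 1970.

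[25] N. Pogaku, M. Prodanovic and T. C. Green. Modeling, analysis and testing of autonomous operation of an inverter-based microgrid. *IEEE Trans. Power Electron.*, 22, 2007.

[26] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
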